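# Minimax estimation of the Bayes disparity under federated differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fair Bayes classifier is determined by the disparity curve, which records the demographic disparity of the Bayes rule as its threshold is shifted. Xue and Yu (2026) estimate this curve under federated differential privacy at a plug-in rate $\rho$, through which their guarantees are expressed. We determine how far $\rho$ can be improved. We find the minimax rate, up to logarithmic factors, for servers with heterogeneous sample sizes and privacy budgets. The lower bound allows approximate privacy and full interaction, and one round of pure privacy attains it. For $S$ servers with $N$ records each, $d$ features and smoothness $\beta$, the rate $\rho$ is optimal when $S\epsilon^2\ge N^{-2\beta/(2\beta+d)}$. Below this boundary it can be improved polynomially, and the minimax rate has a plateau on which polynomially many servers do no better than one. The same rate governs how closely a private classifier can reproduce the disparity of the fair Bayes classifier. Under a linear margin condition, it also governs estimating the fair threshold and testing whether the constraint is active. The main tool is a moment-matching inequality for interactive federated protocols.

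## 1 Introduction

Institutions that train a fair classifier together may want to know how unequal the unconstrained Bayes rule is, whether it violates the fairness constraint, and how far its threshold must move. When their records are sensitive, they must answer these questions under differential privacy (DP; Dwork et al., 2006).

The cost of federated DP is known for non-parametric regression (Cai et al., 2024a), goodness-of-fit testing (Cai et al., 2024b) and classification (Auddy et al., 2025). Non-linear functionals have mainly been studied in the local model, where each server holds one record. There, interaction improves the rate for the quadratic functional (Butucea et al., 2023). Butucea and Issartel (2021) ask for a private version of the method of two fuzzy hypotheses. Chen et al. (2021) use moment matching against non-interactive local protocols, and Issartel (2026) proves lower bounds for entropy and power sums under non-interactive and sequentially interactive local privacy.

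On the fairness side, Zeng et al. (2024a) show that the fair Bayes classifier is a shifted Bayes rule. Zeng et al. (2024b) and Hou and Zhang (2024) give non-private minimax rates for its excess risk. Privacy can change the disparity of a learned classifier (Bagdasaryan et al., 2019), and Mangold et al. (2023) bound this change from above.

Xue and Yu (2026) combine fairness with federated DP. Their procedure, FDP-Fair, aggregates private estimates of the regression functions and plugs them into the disparity curve. One rate $\rho$ runs through their analysis. It bounds the error of the curve (their Lemma 27) and controls the error of the threshold (Lemma 25). It is also the width of the band of Bayes disparities that their Theorems 1 and 2 exclude, so that an inactive constraint is recognised (Proposition 26). They give no lower bound. Existing lower bounds for excess risk do not supply one, since a disparity may be much easier to estimate than the classifier behind it.

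### 1.1 List of contributions

- We determine the minimax rate for the disparity curve, up to logarithms, under the distributional assumptions of Xue and Yu (Theorems 1 and 2). The lower bound uses the customary restriction $\beta\gamma<d$, where $\gamma$ is the margin exponent.

- We identify when $\rho$ can be improved and exhibit the plateau (Corollary 3). A server that can resolve the regression functions from its own raw data contributes at a dimension-free privacy cost. Any smaller server contributes only as much as it does to estimating the entire functions.

- We prove a moment-matching inequality for fully interactive protocols with many records per server (Proposition 4). It does not depend on the fairness setting.

Moment matching for non-smooth functionals is due to Lepski et al. (1999) and Cai and Low (2011). For complex-analytic bounds on mixtures, see Polyanskiy and Wu (2019). The competition between pooling noisy coefficients and averaging locally computed statistics appears, for testing, in Cai et al. (2024b).

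**Notation.** Write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\wedge,\vee$ for minimum and maximum. With $k=\lceil\beta\rceil-1$, the Hölder norm $\|g\|_{\mathcal H^\beta}$ is the largest of the sup-norms of the derivatives of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. For a complex measure $Q$, $\|Q\|$ is the total mass of $|Q|$. Unless stated otherwise, constants $c,C>0$ depend only on $\alpha$, $d$ and the constants in Section 4.1, and may change between lines.

## 2 Problem formulation

### 2.1 Setup and federated differential privacy

Server $s\in[S]$ holds $N_s\ge2$ records. All records are independent copies of $(X,A,Y)\in[0,1]^d\times\{0,1\}^2$, where $A$ is the sensitive feature and $Y$ the label.

A protocol has finitely many turns in a fixed order. In each turn a server, or a central party holding no data, adds a message to a public transcript. A *strategy* is a party's randomised rule for writing its messages. The output is a possibly randomised function of the transcript.

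**Definition 1 (Federated differential privacy, FDP).** A protocol is $(\boldsymbol\epsilon,\boldsymbol\delta)$-FDP if the following holds for every $s$ and all strategies of the other parties. For datasets of server $s$ that differ in one record, the transcript laws $Q,Q'$ satisfy $Q(E)\le e^{\epsilon_s}Q'(E)+\delta_s$ for every event $E$.

To avoid measurability questions, we consider protocols of two types.

1. Messages lie in finite alphabets of any size. Records may be reused freely.
2. Messages lie in standard Borel spaces. Each server splits its records into batches in advance, and draws each message from an $(\epsilon_s,\delta_s)$-DP kernel that depends only on the transcript and one new batch.

The second type includes the non-interactive model of Xue and Yu, as well as two-stage procedures with sample splitting. Throughout, we assume
$$0<\epsilon_s\le1,\qquad \sum_s(\delta_s/\epsilon_s)^2\le1. \tag{1}$$

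### 2.2 Fairness-aware classification and the disparity curve

Let $\pi_a=\mathbb P(A=a)$, let $p_a$ be the density of $X$ given $A=a$, and let $\eta_a(x)=\mathbb P(Y=1\mid X=x,A=a)$. A randomised classifier $f:[0,1]^d\times\{0,1\}\to[0,1]$ has demographic disparity
$$\mathrm{DD}(f)=\int f(\cdot,1)p_1-\int f(\cdot,0)p_0 .$$

Define the scores $z_a=(2a-1)\pi_a(2\eta_a-1)\in[-1,1]$ and the rules
$$f_\tau(x,1)=\mathbf 1\{z_1(x)\ge\tau\},\qquad f_\tau(x,0)=\mathbf 1\{z_0(x)\le\tau\}.$$
The disparity curve is the non-increasing function
$$\mathrm{DD}(\tau)=\mathrm{DD}(f_\tau)=\int\mathbf 1\{z_1\ge\tau\}p_1+\int\mathbf 1\{z_0>\tau\}p_0-1. \tag{2}$$

The unconstrained Bayes classifier is $f_0$. Fix $\alpha\in(0,1)$ and let $\tau^*$ minimise $|\tau|$ subject to $|\mathrm{DD}(\tau)|\le\alpha$. The $\alpha$-fair Bayes classifier is $f^*=f_{\tau^*}$. The fairness-aware excess risk of Zeng et al. (2024b) can be written as
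$$d_{\rm fair}(f,f^*)=\sum_a\int|f(\cdot,a)-f^*(\cdot,a)|\,|z_a-\tau^*|\,p_a .$$

**Definition 2 (Tasks).** A protocol has *accuracy* $\Delta$ for one of the following tasks if, under every distribution in the model, it meets the requirement with probability at least $0.9$.

- **A (curve).** It outputs $\widetilde{\mathrm{DD}}$ with $\sup_{|\tau-\tau^*|\le\varpi}|\widetilde{\mathrm{DD}}(\tau)-\mathrm{DD}(\tau)|\le\Delta$, where $\varpi$ is given in Assumption 2.
- **B (classifier).** It outputs $\widetilde f$ with $|\mathrm{DD}(\widetilde f)-\mathrm{DD}(f^*)|\le\Delta$.
- **C (regime).** It correctly decides whether $\tau^*=0$, provided that $\big||\mathrm{DD}(0)|-\alpha\big|\ge\Delta$.
- **D (threshold).** It outputs $\widetilde\tau$ with $|\widetilde\tau-\tau^*|^\gamma\le\Delta$.

## 3 A federated private estimator of the disparity curve

Let $w\in(0,1]$ be a target precision for the regression functions. The servers that can reach it from their own raw data form the set
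$$\mathcal L(w)=\{s:N_sw^{2+d/\beta}\ge1\}.$$
Define
$$I_{\rm pool}(w)=\sum_{s=1}^S\big(N_sw^{2+d/\beta}\wedge N_s^2\epsilon_s^2w^{2+2d/\beta}\big),\qquad I_{\rm loc}(w)=\sum_{s\in\mathcal L(w)}N_s^2\epsilon_s^2w^{2+2\gamma}.$$
Let $w_{\rm pool}$ and $w_{\rm loc}$ be the smallest $w\in(0,1]$ at which the respective sum is at least one, or $1$ if there is no such $w$. Put
$$w_*=w_{\rm pool}\wedge w_{\rm loc},\qquad \ell=\log(e/w_*).$$
For $\gamma\le1$, the rate of Xue and Yu with their optimised weights and bandwidth is $\rho\asymp w_{\rm pool}^\gamma$, whenever it is non-trivial. The minimax rate will be $w_*^\gamma$.

**Projection estimators.** Let $q^*=(q^*_{a,y})$ be the four joint densities, so that $q^*_{a,1}=\pi_ap_a\eta_a$ and $q^*_{a,0}=\pi_ap_a(1-\eta_a)$. Given $w$, divide $[0,1]^d$ into cubes of side $h=1/\lceil w^{-1/\beta}\rceil$. On each cube take a rescaled copy of a fixed orthonormal basis of the polynomials of degree less than $\beta$. Let $\widehat q^{\,s,w}$ be the projection estimator of $q^*$ in this basis, computed from the first $\lceil N_s/2\rceil$ records of server $s$.

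**Smoothed disparity.** Let $L$ be the constant in Assumption 1. For bounded functions $q=(q_{a,y})$, let $\bar q_{a,y}$ be $q_{a,y}$ clipped to $[0,L]$, and put $\bar q_a=(\bar q_{a,0}+\bar q_{a,1})\vee L^{-2}$. Set
$$\pi_a[q]=\int\bar q_a,\qquad p_a[q]=\frac{\bar q_a}{\pi_a[q]},\qquad z_a[q]=(2a-1)\pi_a[q]\Big(\frac{2\bar q_{a,1}}{\bar q_a}-1\Big).$$
With $\psi(t)=t_+\wedge1$, define for integers $|j|\le\lceil1/w_*\rceil$
$$G_j[q]=\sum_a\int\psi\big(z_a[q]/w_*-j\big)\,p_a[q]-1\ \in[-1,1].$$

One record changes $\widehat q^{\,s,w}$ by at most $C/N_s$ in $L^1$, whatever the bandwidth. A server can therefore release the whole vector $(G_j[\widehat q^{\,s,w}])_j$ with a noise level that does not involve $h^{-d}$.

**Algorithm 1.** The inputs are the data, $\alpha,\beta,\gamma,L$ and constants $C_0,C_1,C_2$.

- **S1 (pooling).** Each server releases the coefficients of $\widehat q^{\,s,w_{\rm pool}}$ with independent Laplace noise of scale $C_0h^{-d/2}/(N_s\epsilon_s)$. Average them with weights proportional to $N_sh^d\wedge N_s^2\epsilon_s^2h^{2d}$ to obtain $\widetilde q$. If $w_*=w_{\rm pool}$, set $\widetilde G_j=G_j[\widetilde q]$.

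- **S2 (local evaluation).** If $w_*<w_{\rm pool}$, each $s\in\mathcal L(w_*)$ also releases $(G_j[\widehat q^{\,s,w_*}])_j$ with independent Laplace noise of scale $C_0/(w_*N_s\epsilon_s)$. Average these with weights proportional to $N_s^2\epsilon_s^2$ to obtain $(\widetilde G_j)_j$.

- **S3 (curve, regime and threshold).** For $|\tau|\le1$, let $\widetilde{\mathrm{DD}}(\tau)$ be $\widetilde G_{\lfloor\tau/w_*\rfloor}$ clipped to $[-1,1]$. For $|\tau|>1$, let it be $-\operatorname{sign}(\tau)$. Declare $\tau^*=0$ if and only if $|\widetilde{\mathrm{DD}}(0)|\le\alpha$. With $\Delta_1=C_1w_*^\gamma\ell$, set
$$\widetilde\tau=\begin{cases}\inf\{\tau\ge0:\widetilde{\mathrm{DD}}(\tau)\le\alpha+\Delta_1\},&\widetilde{\mathrm{DD}}(0)>\alpha+\Delta_1,\\ \sup\{\tau\le0:\widetilde{\mathrm{DD}}(\tau)\ge-\alpha-\Delta_1\},&\widetilde{\mathrm{DD}}(0)<-\alpha-\Delta_1,\\ 0,&\text{otherwise.}\end{cases}$$

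- **S4 (classifier).** Let $\theta=C_2w_{\rm pool}\ell^{1/\gamma}$. Broadcast the threshold rules $f^\pm$ with scores $z_a[\widetilde q]$ and thresholds $\widetilde\tau\mp\theta$. From its remaining records, each server releases the eight empirical frequencies of $(A,f^+(X,A),f^-(X,A))$ with Laplace noise of scale $6/(N_s\epsilon_s)$. Average them with weights proportional to $N_s\wedge N_s^2\epsilon_s^2$, and form plug-in estimates $D^\pm$ of $\mathrm{DD}(f^\pm)$. Let $\widetilde D$ be $\widetilde{\mathrm{DD}}(0)$ clipped to $[-\alpha,\alpha]$. Output $\widetilde f=\lambda f^++(1-\lambda)f^-$, where $\lambda\in[0,1]$ minimises $|\lambda D^++(1-\lambda)D^--\widetilde D|$.

Steps S1 to S3 are non-interactive. Only Task B uses the second round.

## 4 Theoretical properties

### 4.1 Assumptions

The model consists of the distributions satisfying the following for $a\in\{0,1\}$.

**Assumption 1 (Smoothness).** We have $\pi_a\ge1/L$, $p_a\ge1/L$ and $\|p_a\|_{\mathcal H^\beta}\vee\|\eta_a\|_{\mathcal H^\beta}\le L$.

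**Assumption 2 (Margin).** The threshold $\tau^*$ exists. For all $|\tau-\tau^*|\le\varpi$ and $\kappa>0$,
$$\mathbb P(|z_a(X)-\tau|\le\kappa\mid A=a)\le C_m\kappa^\gamma .$$

**Assumption 3 (Steepness).** If $|\mathrm{DD}(\tau^*)|=\alpha$, then $|\mathrm{DD}(\tau^*+\kappa)-\mathrm{DD}(\tau^*)|\ge c_m|\kappa|^\gamma$ for $|\kappa|\le\varpi$.

Up to constants, these are Assumptions 1 and 3 of Xue and Yu. Assumption 2 gives
$$|\mathrm{DD}(\tau')-\mathrm{DD}(\tau)|\le2C_m|\tau'-\tau|^\gamma\qquad\text{for } |\tau-\tau^*|\le\varpi,\ \tau'\in\mathbb R. \tag{3}$$
In particular, $\mathrm{DD}(f^*)$ equals $\mathrm{DD}(0)$ clipped to $[-\alpha,\alpha]$. If $\gamma>1$, then (3) makes the curve constant near $\tau^*$, and there is no mass near the decision boundary. We therefore take $0<\gamma\le1$.

### 4.2 Privacy and error control

**Theorem 1.** For suitable $C_0,C_1,C_2$, Algorithm 1 is $(\boldsymbol\epsilon,\mathbf 0)$-FDP and has accuracy $Cw_*^\gamma\ell$ for all four tasks. These guarantees hold on one event of probability at least $0.9$, on which also
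$$d_{\rm fair}(\widetilde f,f^*)\le C\big(w_{\rm pool}\ell^{1/\gamma}\big)^{1+\gamma}.$$

The proof is in Appendix A. Up to logarithms, the last display is the excess risk bound of Xue and Yu. The improvement from $\rho$ to $w_*^\gamma$ is therefore obtained without weakening that bound.

### 4.3 Minimax lower bound

**Theorem 2.** Let $\beta\gamma<d$. Let $L,C_m$ be sufficiently large and $c_m,\varpi$ sufficiently small, depending only on $\alpha,\beta,\gamma,d$. Under (1), no $(\boldsymbol\epsilon,\boldsymbol\delta)$-FDP protocol has accuracy $cw_*^\gamma/\ell^3$ for Task A or for Task B. If $\gamma=1$, the same holds for Task C and for Task D.

The proof is in Appendix B. A restriction on $\beta\gamma$ is usual in lower bounds under a margin condition (Audibert and Tsybakov, 2007). For Tasks A, B and D, the hard distributions also satisfy the gap condition of Xue and Yu with a constant gap. Task B measures the distance from $\mathrm{DD}(f^*)$ in either direction. The theorem does not concern the constraint $|\mathrm{DD}(\widetilde f)|\le\alpha$ alone, which any constant classifier satisfies.

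**Corollary 3.** In the setting of Theorem 2, let $N_s=N$, $\epsilon_s=\epsilon$ and $m=SN^2\epsilon^2\ge1$. Up to logarithmic factors, the best possible accuracy is as follows.

| Range of $m$ | Minimax accuracy | Rate $\rho$ of Xue and Yu |
|---|---|---|
| $m\le N^{\frac{2\beta+2\beta\gamma}{2\beta+d}}$ | $m^{-\frac{\gamma}{2+2\gamma}}$ | $m^{-\frac{\beta\gamma}{2\beta+2d}}$ |
| $N^{\frac{2\beta+2\beta\gamma}{2\beta+d}}\le m\le N^{\frac{2\beta+2d}{2\beta+d}}$ | $N^{-\frac{\beta\gamma}{2\beta+d}}$ | $m^{-\frac{\beta\gamma}{2\beta+2d}}$ |
| $N^{\frac{2\beta+2d}{2\beta+d}}\le m\le(SN)^{\frac{2\beta+2d}{2\beta+d}}$ | $m^{-\frac{\beta\gamma}{2\beta+2d}}$ | the same |
| $m\ge(SN)^{\frac{2\beta+2d}{2\beta+d}}$ | $(SN)^{-\frac{\beta\gamma}{2\beta+d}}$ | the same |

*Proof.* Here $w_{\rm pool}=(SN)^{-\beta/(2\beta+d)}\vee m^{-\beta/(2\beta+2d)}$ and $w_{\rm loc}=N^{-\beta/(2\beta+d)}\vee m^{-1/(2+2\gamma)}$. Compare the two, using $\beta\gamma<d$. ∎

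The last two rows cover $S\epsilon^2\ge N^{-2\beta/(2\beta+d)}$. There, interaction cannot improve $\rho$ by more than logarithms.

In the second row the rate depends on neither $S$ nor $\epsilon$. It is the non-private rate of a single server. For example, take $\beta=\gamma=1$, $d=2$ and $\epsilon=N^{-1/2}$. The minimax accuracy is $N^{-1/4}$ for every $1\le S\le\sqrt N$, while $\rho\asymp(SN)^{-1/6}$.

**Remark 1 (Central differential privacy).** For $S=1$, the rate is $N^{-\beta\gamma/(2\beta+d)}\vee(N\epsilon)^{-\gamma/(1+\gamma)}$. The exponent of its privacy term is free of the dimension, whereas the privacy term of $\rho$ is $(N\epsilon)^{-\beta\gamma/(\beta+d)}$.

The lower bound rests on the following inequality, proved in Appendix C. Let $P$ be any law of a record, and let $\varphi$ be a real function with $\int\varphi\,dP=0$ and $\|\varphi\|_\infty\le1$. Write $\|\varphi\|_1=\int|\varphi|\,dP$. Let $Q_u$ be the transcript law when the servers in a set $\mathcal S$ sample from $(1+u\varphi)P$ and the others sample from fixed laws.

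**Proposition 4 (Moment matching under FDP).** Assume (1), and suppose that
$$\max_{s\in\mathcal S}N_s\|\varphi\|_\infty\|\varphi\|_1\le1,\qquad\sum_{s\in\mathcal S}\big(N_s\|\varphi\|_\infty\|\varphi\|_1\wedge N_s^2\epsilon_s^2\|\varphi\|_1^2\big)\le1 .$$
Let $\mu_+,\mu_-$ be probability measures on $[-1,1]$ whose moments of order less than $D$ agree. Then every $(\boldsymbol\epsilon,\boldsymbol\delta)$-FDP protocol satisfies, with an absolute constant $C$,
$$\Big\|\int Q_u\,d\mu_+(u)-\int Q_u\,d\mu_-(u)\Big\|\le C\,2^{-D}.$$

The first condition limits what one server can learn about $u$ from its raw data. The second limits what all servers can learn together under privacy. The plateau is the range in which the first condition is the binding one.

## 5 Conclusion

The plug-in rate of Xue and Yu is optimal, up to logarithms, unless evaluating the curve within the larger servers is more accurate. No interactive protocol improves on the better of these two methods by more than logarithms.

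Three cases remain open. Our upper and lower bounds differ by a factor $\ell^4$. The lower bound does not cover $\beta\gamma\ge d$. For $\gamma<1$, we prove only upper bounds for Tasks C and D, because our construction does not ensure Assumption 3 at a random threshold.

# Appendices

Appendix A proves the upper bound and Appendix B the lower bound. Appendix C proves the inequalities for transcripts. Appendix D states the background results.

## A Theoretical guarantee for Algorithm 1

### A.1 Proof of Theorem 1

**Step 1: Privacy.** At any point, at most $C$ basis functions are non-zero. Each has sup-norm at most $Ch^{-d/2}$ and $L^1$-norm at most $h^{d/2}$. One record therefore changes the coefficient vector by at most $Ch^{-d/2}/N_s$ in $\ell_1$, and changes $\widehat q^{\,s,w}$ by at most $C/N_s$ in $L^1$. By Lemma 5(i) below, the vector in S2 has $\ell_1$-sensitivity at most $C/(w_*N_s)$.

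For large $C_0$, S1 and S2 are thus $\epsilon_s/2$-DP Laplace mechanisms, and together form one message. Step S4 uses a new batch and has sensitivity $2/\lfloor N_s/2\rfloor\le6/N_s$. This proves privacy.

All errors in the theorem are bounded by constants. From now on we may therefore assume that $w_*$ is smaller than a suitable constant.

**Step 2: Bracketing the curve.** By Lemmas 5(ii) and 6, with probability at least $0.99$,
$$\max_a\|z_a[\widetilde q]-z_a\|_\infty\le Cw_{\rm pool}\ell. \tag{4}$$
If $w_{\rm pool}=1$, this holds because the scores are bounded.

We claim that, outside a further event of probability $0.02$,
$$\mathrm{DD}(\tau+Cw_*\ell)-Cw_*^\gamma\ell\le\widetilde{\mathrm{DD}}(\tau)\le\mathrm{DD}(\tau-Cw_*\ell)+Cw_*^\gamma\ell\quad\text{for all }\tau. \tag{5}$$
For $|\tau|>1$ the estimate is exact. If $w_*=w_{\rm pool}$, the claim follows from the same two lemmas.

Otherwise, call $s\in\mathcal L(w_*)$ bad if the bound of Lemma 6 fails for $\widehat q^{\,s,w_*}$. The total weight of the bad servers has mean at most $w_*/100$, so it is at most $w_*$ with probability at least $0.99$. Lemma 5(ii) applies to the other servers, and the bad ones add at most $2w_*$ to the error.

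The squared scales of the weighted Laplace variables in $\widetilde G_j$ sum to
$$\frac{C_0^2}{w_*^2\sum_{s\in\mathcal L(w_*)}N_s^2\epsilon_s^2}\le C_0^2w_*^{2\gamma}.$$
By (14) and a union bound over $j$, all noise terms are at most $Cw_*^\gamma\ell$ with probability at least $0.99$. This proves (5).

Combine (5) with (3) and monotonicity. For large $C_1$ and every $t$ with $|t-\tau^*|\le\varpi$, we obtain
$$\widetilde{\mathrm{DD}}(\tau)\ge\mathrm{DD}(t)-\Delta_1\ \text{ for }\tau\le t,\qquad\widetilde{\mathrm{DD}}(\tau)\le\mathrm{DD}(t)+\Delta_1\ \text{ for }\tau\ge t. \tag{6}$$

**Step 3: Tasks A, C and D.** Taking $\tau=t$ in (6) settles Task A.

If $\tau^*=0$, then (6) gives $\widetilde\tau=0$. Suppose that $\tau^*>0$, the negative case being symmetric. By (6), $\widetilde{\mathrm{DD}}(0)\ge\alpha-\Delta_1$ and $\widetilde{\mathrm{DD}}(\tau^*)\le\alpha+\Delta_1$, so $0\le\widetilde\tau\le\tau^*$. Put $\kappa=(3\Delta_1/c_m)^{1/\gamma}\le\varpi$. Assumption 3 and (6) give $\widetilde{\mathrm{DD}}(\tau)\ge\alpha+2\Delta_1$ for all $\tau\le\tau^*-\kappa$. Hence $|\widetilde\tau-\tau^*|\le\kappa$, which settles Task D.

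If $|\tau^*|\le\varpi$, then $|\widetilde{\mathrm{DD}}(0)-\mathrm{DD}(0)|\le\Delta_1$. If $|\tau^*|>\varpi$, the preceding paragraph gives $\operatorname{sign}(\tau^*)\widetilde{\mathrm{DD}}(0)>\alpha$. In both cases Task C is solved with accuracy $2\Delta_1$, and $|\widetilde D-\mathrm{DD}(f^*)|\le\Delta_1$.

**Step 4: Task B and excess risk.** For large $C_2$, (4) and Step 3 give
$$|\widetilde\tau-\tau^*|+\max_a\|z_a[\widetilde q]-z_a\|_\infty\le\theta/2.$$
It follows that $\mathrm{DD}(f^-)\le\mathrm{DD}(f^*)\le\mathrm{DD}(f^+)$, and that $f^\pm$ agree with $f^*$ wherever $|z_a-\tau^*|>2\theta$. By Assumption 2, every mixture of $f^+$ and $f^-$ has fairness-aware excess risk at most $2C_m(2\theta)^{1+\gamma}$.

Next, $U'=\sum_s(N_s\wedge N_s^2\epsilon_s^2)\ge w_*^{-2}$. This is immediate if $I_{\rm pool}(w_*)\ge1$. If $I_{\rm loc}(w_*)\ge1$, then either some $s\in\mathcal L(w_*)$ contributes $N_s\ge w_*^{-2}$, or these servers together contribute $\sum_{\mathcal L(w_*)}N_s^2\epsilon_s^2\ge w_*^{-2}$.

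Given the first round, the averaged frequencies in S4 are unbiased and have variance at most $C/U'$. Chebyshev's inequality and $\pi_a\ge1/L$ give $|D^\pm-\mathrm{DD}(f^\pm)|\le Cw_*$ with probability at least $0.99$. Some mixture has disparity exactly $\mathrm{DD}(f^*)$, so the selected one has error at most $2\Delta_1+Cw_*$. ∎

### A.2 Stability and concentration

**Lemma 5.** Let $q,q'$ be bounded.

(i) We have $\sum_j|G_j[q]-G_j[q']|\le C\|q-q'\|_1/w_*$.

(ii) If $\|q-q^*\|_\infty\le r$, then $\|z_a[q]-z_a\|_\infty\le Cr$ and
$$\mathrm{DD}\big((j+1)w_*+Cr\big)-Cr\le G_j[q]\le\mathrm{DD}(jw_*-Cr)+Cr .$$

*Proof.* Because of the clipping, $p_a[q]$ and $z_a[q]$ are bounded by a constant. For the same reason they are Lipschitz in $q$, both from $L^1$ to $L^1$ and from $L^\infty$ to $L^\infty$. At $q^*$ they equal $p_a$ and $z_a$.

Part (i) follows since $\sum_j|\psi(t-j)-\psi(t'-j)|\le|t-t'|$ and there are at most $C/w_*$ indices. Part (ii) follows from (2) and
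$$\mathbf 1\{z\ge(j+1)w_*\}\le\psi(z/w_*-j)\le\mathbf 1\{z>jw_*\}.\qquad∎$$

**Lemma 6.** If $w=w_{\rm pool}<1$, then $\|\widetilde q-q^*\|_\infty\le Cw\log(e/w)$ with probability at least $1-w/100$. For any $w\in(0,1]$ and $s\in\mathcal L(w)$, the same holds for $\widehat q^{\,s,w}$.

*Proof.* The projection is uniformly bounded on $L^\infty$ and reproduces Taylor polynomials. Its bias is therefore at most $Ch^\beta\le Cw$.

Put $\nu_s=N_sh^d\wedge N_s^2\epsilon_s^2h^{2d}$ and $U=\sum_s\nu_s\ge4^{-d}w^{-2}$. Multiply the error of one coefficient of $\widetilde q$ by $h^{-d/2}$. Its sampling part is a sum of independent centred terms. They are bounded by $C\nu_s/(UN_sh^d)\le C/U$, and their total variance is at most $C\sum_s\nu_s^2/(U^2N_sh^d)\le C/U$. The squared scales of its Laplace terms also sum to at most $C/U$.

By Bernstein's inequality and (14), the rescaled error exceeds $Cwt$ in absolute value with probability at most $5e^{-t}$, for $t\ge1$. A union bound over the $Ch^{-d}$ coefficients proves the first claim. For the second, use one server, no noise and $U=N_sh^d\ge2^{-d}w^{-2}$. ∎

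## B Minimax lower bound

### B.1 Construction

Let $w=c_1w_*$, where $c_1\in(0,1)$ is a small constant, and let $h=w^{1/\beta}$. Both $I_{\rm pool}(w)/w^2$ and $I_{\rm loc}(w)/w^2$ are non-decreasing in $w$, and both sums are less than one below $w_*$. Hence
$$I_{\rm pool}(w)\vee I_{\rm loc}(w)\le c_1^2. \tag{7}$$

Fix $\vartheta\in(\gamma,(d/\beta)\wedge2)$ and put $b=d/\vartheta$, so that $\beta<b<d/\gamma$. Choose an increasing bijection $\sigma$ of $[0,1]$ that is smooth with positive derivative on $(0,1)$, equals $y^b$ near $0$, and equals $1-(1-y)^b$ near $1$. Extend it to an even, 2-periodic function.

Choose $s_0\in(0,1/8]$ such that $\sigma(y)=y^b$ for $0\le y\le s_0^{1/b}$. Let $\chi:\mathbb R\to[0,s_0]$ be smooth, equal to $s_0$ on $(-\infty,s_0]$ and to zero on $[1/2,\infty)$, with $|\chi'|\le1/2$.

Put $J=\lfloor w^{\gamma/d}/(2h)\rfloor$, $r_0=2Jh$ and $K=J^d$. Since $\beta\gamma<d$, we have $K\to\infty$ as $w\to0$. For small $c_1$,
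$$2^{-d}w^\gamma\le K(2h)^d=r_0^d\le w^\gamma .$$
Define
$$g(t)=\begin{cases}w\,\sigma(t/h-1),&0\le t\le r_0,\\ w+\sigma(t-r_0),&r_0<t\le1,\end{cases}\qquad\Omega(x)=\sum_{i=1}^dg(x_i).$$

Divide $[0,r_0]^d$ into $K$ cells of side $2h$, with centres $x^{(k)}$. On cell $k$ we have $\Omega(x)=w\,\omega((x-x^{(k)})/h)$, where $\omega(y)=\sum_i\sigma(y_i)$ for $y\in[-1,1]^d$. Let $\chi_k=w\chi(\Omega/w)$ on cell $k$, and zero elsewhere.

For $u\in[-1,1]^K$, let $P^u$ have $\pi_a=1/2$, $p_a\equiv1$, $\eta_1=1/2+z_1$ and $\eta_0=1/2-z_0$, where
$$z_1=\tau_0+c_0\Big(\Omega-\sum_ku_k\chi_k\Big),\qquad z_0(x)=\tau_0+\frac{v-x_1}{4},\qquad c_0=2^{-d-4}.$$
The parameters $\tau_0\in\{0,1/8\}$ and $v\in(0,1)$ are chosen below and do not depend on $u$. In all cases $\eta_1\in[1/4,3/4]$ and $\eta_0\in[0,1]$. By Lemma 7 below, $P^u$ satisfies Assumption 1 and the margin inequality at every $\tau$.

The map $t\mapsto t-u_k\chi(t)$ has derivative at least $1/2$ and vanishes at $s_0u_k$. So, within cell $k$, we have $z_1<\tau_0$ exactly where $\sum_i|y_i|^b<s_0u_k$. Outside the cells, $z_1>\tau_0$. Therefore
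$$\mathrm{DD}(\tau_0)=v-H(u),\qquad H(u)=c_2h^d\sum_k(u_k)_+^{\vartheta}\in[0,w^\gamma], \tag{8}$$
where $c_2$ is the volume of $\{y:\sum_i|y_i|^b<s_0\}$.

### B.2 Proof of Theorem 2

**Step 1: Two priors that separate $H$.** Choose an integer $D\in[2\log_2K,\,2\log_2K+4]$ with $\sin(\pi(D-\vartheta)/2)\ge2^{-1/2}$. Then $D\le C\ell$. Let $\mu_\pm$ be the law of $\cos T$, where $T$ has density $(1\pm\cos Dt)/\pi$ on $[0,\pi]$. The moments of order less than $D$ agree. For large $K$, (15) gives
$$\int u_+^\vartheta\,d(\mu_+-\mu_-)(u)\ge cD^{-1-\vartheta}\ge cD^{-3}.$$

Consider the two means of $H$ under $\mu_\pm^{\otimes K}$. Let $\bar H$ be their midpoint, and let $\Delta_0$ be a quarter of their difference. Then $\Delta_0\ge cKh^dD^{-3}\ge cw_*^\gamma/\ell^3$.

Under either prior, $\operatorname{Var}H\le c_2^2Kh^{2d}$. By Chebyshev's inequality, for small $c_1$,
$$\mu_\pm^{\otimes K}\{\pm(H-\bar H)\ge\Delta_0\}\ge1-CD^6/K\ge0.95. \tag{9}$$

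**Step 2: Removing the large servers.** Let $Q^u$ be the transcript law under $P^u$. Let $\widetilde Q^u$ be the law when the servers in $\mathcal L(w)$ sample from $P^0$ instead.

The path $t\mapsto P^{tu}$ is affine. Thus $P^{(t+t')u}=(1+t'\varphi_t)P^{tu}$, where
$$\|\varphi_t\|_\infty\le4c_0w\le w,\qquad\int|\varphi_t|\,dP^{tu}=c_0\sum_k|u_k|\int\chi_k\le w^{1+\gamma}.$$

Divide $[0,1]$ into $n$ equal steps, and apply Lemma 8 of Appendix C to each, with $\mathcal S=\mathcal S_1=\mathcal L(w)$. Sum the bounds and let $n\to\infty$. This gives
$$\|Q^u-\widetilde Q^u\|\le w^{1+\gamma}\Big\{\Big(3\sum_{s\in\mathcal L(w)}N_s^2\epsilon_s^2\Big)^{1/2}+2\sum_{s\in\mathcal L(w)}N_s\delta_s\Big\}\le4I_{\rm loc}(w)^{1/2}\le4c_1. \tag{10}$$
The second inequality uses Cauchy–Schwarz and (1), and the last uses (7).

**Step 3: Moment matching for the other servers.** Fix all coordinates of $u$ except $u_k$, and let $P$ be the law at $u_k=0$. Then $P^u=(1+u_k\varphi)P$, with
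$$\|\varphi\|_\infty\le w,\qquad\|\varphi\|_1=c_0\int\chi_k\le w^{1+d/\beta}.$$
Take $\mathcal S=[S]\setminus\mathcal L(w)$. The first condition of Proposition 4 holds by the definition of $\mathcal L(w)$, and the second by (7). Changing the prior of one coordinate at a time gives
$$\Big\|\int\widetilde Q^u\,d\mu_+^{\otimes K}-\int\widetilde Q^u\,d\mu_-^{\otimes K}\Big\|\le CK2^{-D}\le C/K .$$

With (10), the two mixtures of $Q^u$ are at distance at most $8c_1+C/K$, which is at most $0.2$ for small $c_1$. The two error probabilities of any test between them therefore sum to at least $0.9$.

Suppose that a protocol finds the sign of $H(u)-\bar H$ with probability at least $0.9$ whenever $|H(u)-\bar H|\ge\Delta_0$. By (9), it yields a test whose errors sum to at most $0.3$. So no such protocol exists.

**Step 4: Reduction of the four tasks.** Put $\varpi_0=\{\alpha\wedge(1-\alpha)\}/16$. Let $\varpi\le\varpi_0$, and take $c_1$ small enough that $w^\gamma\le\varpi_0$.

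*Tasks A and B.* Take $\tau_0=0$ and $v=\alpha/2$. Then $\mathrm{DD}(0)\in[0,\alpha/2]$, so $\tau^*=0$ and Assumption 3 is void. Every $P^u$ lies in the model, and $\mathrm{DD}(f^*)=\mathrm{DD}(0)=v-H(u)$.

An estimate of this number with error less than $\Delta_0$ finds the sign in Step 3. In Task A the estimate is $\widetilde{\mathrm{DD}}(0)$. In Task B it is $\mathrm{DD}(\widetilde f)$, which can be computed from $\widetilde f$ because $p_a\equiv1$.

*Tasks C and D.* Let $\gamma=1$ and $v=\alpha+\bar H$, so that $\mathrm{DD}(\tau_0)-\alpha=\bar H-H(u)$. On $|\tau-\tau_0|\le2\varpi_0$, the second integral in (2) equals $v-4(\tau-\tau_0)$. On this interval the curve is $2C_m$-Lipschitz and decreases at rate at least $4$. It therefore crosses $\alpha$ at a single point $\tau_1$. The difference $\tau_1-\tau_0$ has the sign of $\bar H-H(u)$, and
$$|H(u)-\bar H|/(2C_m)\le|\tau_1-\tau_0|\le w/4 .$$
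Hence $\tau^*=(\tau_1)_+$, Assumption 3 holds for $c_m\le4$, and every $P^u$ lies in the model.

For Task C take $\tau_0=0$. Then $\big||\mathrm{DD}(0)|-\alpha\big|=|H(u)-\bar H|$, and $\tau^*=0$ if and only if $H(u)\ge\bar H$. For Task D take $\tau_0=1/8$, so that $\tau^*=\tau_1$, and compare $\widetilde\tau$ with $1/8$. In either task, accuracy $c\Delta_0$ finds the sign in Step 3, which is impossible. ∎

### B.3 Smoothness and margin

**Lemma 7.** There is a constant $C$, depending only on $\beta,\gamma,d$, such that every $P^u$ satisfies $\|\eta_a\|_{\mathcal H^\beta}\le C$ and
$$\mathbb P(|z_a(X)-\tau|\le\kappa\mid A=a)\le C\kappa^\gamma\qquad\text{for all }\tau\in\mathbb R,\ \kappa>0 .$$

*Proof.* The claims for $a=0$ are immediate, so let $a=1$.

**Step 1: Smoothness.** Since $b>\beta$, the function $\sigma$ has finite $\mathcal H^\beta$-norm, and its derivatives of orders $1,\dots,\lceil\beta\rceil-1$ vanish at the integers. As $w=h^\beta$, both pieces of $g$ have bounded norm. They agree at $r_0$ together with these derivatives, so $\Omega$ has bounded norm.

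On the boundary of $[-1,1]^d$ we have $\omega\ge1$, so $\chi\circ\omega$ vanishes near that boundary. The functions $\chi_k$ are disjointly supported copies of this fixed function, with width scaled by $h$ and height by $h^\beta$. Hence $\sum_ku_k\chi_k$ also has bounded norm.

**Step 2: Margin.** Define $p\in(1,\infty]$ by $1-1/p=\gamma/d$, and let $U$ be uniform on $[0,1]$. The density of $\sigma(U)$ is bounded away from the endpoints, and is of order $t^{1/b-1}$ at distance $t$ from either endpoint. Since $1/b>\gamma/d$, its $L^p$-norm $M$ is finite. By scaling, the density of $g(U)$ has $L^p$-norm at most
$$r_0w^{-\gamma/d}M+M\le2M .$$

Under the uniform laws on their domains, $\omega$ and $\Omega$ are sums of $d$ independent copies of $\sigma(U)$ and $g(U)$, respectively. By Young's convolution inequality, their densities have $L^r$-norm at most $(2M)^d$, where $1-1/r=d(1-1/p)=\gamma$. By Hölder's inequality, each gives probability at most $(2M)^d\kappa^\gamma$ to any interval of length $\kappa$.

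Outside the cells $z_1=\tau_0+c_0\Omega$, so that region contributes at most $C\kappa^\gamma$. Within cell $k$, the event $|z_1-\tau|\le\kappa$ confines $\omega$ to an interval of length at most $4\kappa/(c_0w)$, because $t-u_k\chi(t)$ has derivative at least $1/2$. The cells together contribute at most $Cr_0^d(\kappa/w)^\gamma\le C\kappa^\gamma$. ∎

## C Moment matching under federated differential privacy

In the setting of Proposition 4, $Q_u$ is a polynomial in $u$ whose coefficients are signed measures. It is therefore defined for complex $u$. For small real $u$, the next lemma is a contraction bound of the kind proved by Karwa and Vadhan (2017) and Duchi and Rogers (2019). Moment matching needs the bound off the real line.

**Lemma 8.** Let $u\in\mathbb C$ and $\lambda_s=N_s|u|^2\|\varphi\|_\infty\|\varphi\|_1$. For any partition $\mathcal S=\mathcal S_0\cup\mathcal S_1$, put
$$V=\sum_{s\in\mathcal S_0}\lambda_s+3\sum_{s\in\mathcal S_1}\big(N_s\epsilon_s|u|\|\varphi\|_1\big)^2e^{\lambda_s},\qquad B=2\sum_{s\in\mathcal S_1}N_s\delta_s|u|\|\varphi\|_1e^{\lambda_s/2}.$$
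Then
$$\|Q_u-Q_0\|\le(e^V-1)^{1/2}+e^{V/2}(e^B-1).$$

### C.1 Proof of Proposition 4

Put $s$ in $\mathcal S_0$ if the first term attains the minimum in the second hypothesis, and in $\mathcal S_1$ otherwise. For $|u|=2$ we have $\lambda_s\le4$ and $V\le4+12e^4$. By Cauchy–Schwarz and (1), $B\le4e^2$. Lemma 8 therefore bounds $\|Q_u\|$ by an absolute constant $C$ on this circle.

Write $Q_u=\sum_ju^jQ^{(j)}$. Cauchy's formula gives $\|Q^{(j)}\|\le C2^{-j}$. On integrating against $\mu_+-\mu_-$, the terms with $j<D$ vanish. The remaining terms have total norm at most $2C\sum_{j\ge D}2^{-j}=4C2^{-D}$. ∎

### C.2 Proof of Lemma 8

We may assume that $\|\varphi\|_1>0$. The transcript law is affine in each server's strategy. We extend it multilinearly to formal complex combinations of strategies. Two combinations are identified if they give the same transcript measure against all strategies of the other parties.

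In Steps 1 to 3 we fix a server in $\mathcal S$ and drop the index $s$. The aim is to write its strategy at $u$ as a reweighting of its strategy at $0$, with a weight close to one.

**Step 1: Reduction to ternary records.** Put $t=\|\varphi\|_1/\|\varphi\|_\infty$. Let $\xi_1,\dots,\xi_N$ be independent, equal to $\pm1$ with probability $t/2$ each and to $0$ otherwise. Define the probability measures
$$R_{\pm1}=\frac{2(\pm\varphi)_+}{\|\varphi\|_1}P,\qquad R_0=\frac{1-|\varphi|/\|\varphi\|_\infty}{1-t}P,$$
with $R_0$ arbitrary if $t=1$. Direct substitution gives
$$(1+u\varphi)P=\mathbb E\big[(1+u\|\varphi\|_\infty\xi_1)R_{\xi_1}\big].$$

Let $\mathsf M_\xi$ be the strategy that draws record $i$ from $R_{\xi_i}$, independently over $i$, and then follows the protocol. If $\xi$ and $\xi'$ differ in one entry, the records can be coupled to differ in at most one place. Hence $\mathsf M_\xi$ and $\mathsf M_{\xi'}$ satisfy the privacy inequality in both directions.

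At parameter $u$, the server uses the combination
$$\mathsf M(u)=\mathbb E[\Lambda_N\mathsf M_\xi],\qquad\Lambda_i=\prod_{j\le i}(1+u\|\varphi\|_\infty\xi_j).$$
Here $\mathbb E\Lambda_i=1$ and $\mathbb E|\Lambda_i|^2=(1+|u|^2\|\varphi\|_\infty\|\varphi\|_1)^i\le e^\lambda$. All expectations in this proof are finite sums.

**Step 2: Servers in $\mathcal S_0$.** Take $W=\Lambda_N$ and $\mathsf T=\mathsf M_\xi$. Then
$$\mathsf M(u)=\mathbb E[W\mathsf T]+\mathsf R,\qquad\mathbb E\mathsf T=\mathsf M(0),\qquad\mathbb EW=1, \tag{11}$$
with $\mathsf R=0$ and $\mathbb E|W|^2\le e^\lambda$.

**Step 3: Servers in $\mathcal S_1$.** Let $\iota$ be uniform on $[N]$ and let $\xi^\circ$ be a uniform sign, independent of each other and of $\xi$. Let $\xi'$ be $\xi$ with entry $\iota$ replaced by $\xi^\circ$.

Expand $\Lambda_N=1+u\|\varphi\|_\infty\sum_i\Lambda_{i-1}\xi_i$, and average the $i$th term over $\xi_i$. This gives
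$$\mathsf M(u)=\mathsf M(0)+\mathbb E[\Gamma\mathsf M_{\xi'}],\qquad\Gamma=Nu\|\varphi\|_1\,\xi^\circ\Lambda_{\iota-1}.$$
Since $\xi^\circ$ is centred and independent of $(\xi,\iota)$, we have $\mathbb E[\Gamma\mathsf M_\xi]=0$. Therefore
$$\mathsf M(u)=\mathbb E\big[\mathsf M_\xi+\Gamma(\mathsf M_{\xi'}-\mathsf M_\xi)\big],\qquad\mathbb E|\Gamma|^2\le(N|u|\|\varphi\|_1)^2e^\lambda. \tag{12}$$

Condition on $(\xi,\iota,\xi^\circ)$, and apply Lemma 9 with $\mathsf M^{0}=\mathsf M_\xi$ and $\mathsf M^{1}=\mathsf M_{\xi'}$. With $p=e^\epsilon/(1+e^\epsilon)$, draw
$$(\mathsf T,r)=\begin{cases}(\mathsf T_0,\ e^{-\epsilon}-1)&\text{with probability }(1-\delta)p,\\ (\mathsf T_1,\ e^{\epsilon}-1)&\text{with probability }(1-\delta)(1-p),\\ (\mathsf E_0,\ 0)&\text{with probability }\delta.\end{cases}$$
By (13), the conditional means of $\mathsf T$, $r$ and $r\mathsf T$ are, respectively,
$$\mathsf M_\xi,\qquad0,\qquad\mathsf M_{\xi'}-\mathsf M_\xi-\delta(\mathsf E_1-\mathsf E_0).$$

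Substituting in (12) shows that (11) holds with $W=1+\Gamma r$ and $\mathsf R=\delta\,\mathbb E[\Gamma(\mathsf E_1-\mathsf E_0)]$. As $r^2\le(e^\epsilon-1)^2\le3\epsilon^2$,
$$\mathbb E|W|^2\le1+3(N\epsilon|u|\|\varphi\|_1)^2e^\lambda .$$
The absolute values of the coefficients of $\mathsf R$ sum to at most $2N\delta|u|\|\varphi\|_1e^{\lambda/2}$.

**Step 4: Combining the servers.** Take the pairs $(W_s,\mathsf T_s)$ independent over $s\in\mathcal S$. Let $B_s$ be the above bound on the coefficients of $\mathsf R_s$, with $B_s=0$ on $\mathcal S_0$. Let $\Pi$ be the transcript law produced by the strategies $(\mathsf T_s)_s$. It is a probability measure for every outcome of the auxiliary variables, and $\mathbb E\Pi=Q_0$.

Expand $Q_u$ multilinearly using (11). The term without remainders is $\mathbb E[(\prod_sW_s)\Pi]$. Its distance from $Q_0$ is at most
$$\mathbb E\Big|\prod_sW_s-1\Big|\le\Big(\prod_s\mathbb E|W_s|^2-1\Big)^{1/2}\le(e^V-1)^{1/2}.$$
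Since $\mathbb E|W_s|\ge1$, the other terms have total norm at most
$$\prod_s(\mathbb E|W_s|+B_s)-\prod_s\mathbb E|W_s|\le\Big(\prod_s\mathbb E|W_s|\Big)\Big\{\prod_s(1+B_s)-1\Big\}\le e^{V/2}(e^B-1).\qquad∎$$

## D Additional background

**Lemma 9 (Simulation by randomised response).** Let $\mathsf M^0,\mathsf M^1$ be strategies whose transcript laws satisfy the $(\epsilon,\delta)$-privacy inequality in both directions against all strategies of the other parties. Suppose that either all alphabets are finite, or the strategies are of the second type in Section 2.1 and differ only in the kernel of one message. Then there are strategies $\mathsf T_0,\mathsf T_1,\mathsf E_0,\mathsf E_1$ such that, against all strategies of the other parties,
$$\mathsf M^i=(1-\delta)\Big(\frac{e^\epsilon}{1+e^\epsilon}\mathsf T_i+\frac{1}{1+e^\epsilon}\mathsf T_{1-i}\Big)+\delta\,\mathsf E_i,\qquad i\in\{0,1\}. \tag{13}$$

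For finite alphabets this is Theorem 3 of Lyu (2022). In the second case, apply the decomposition of a pair of distributions (Kairouz et al., 2015; Murtagh and Vadhan, 2016) to the one kernel that differs, for each value of the preceding transcript. That decomposition is explicit in the two densities, and so is measurable in the transcript.

**Laplace sums.** If $Z_i$ are independent centred Laplace variables with scales $b_i$, then
$$\mathbb P\Big\{\Big|\sum_iZ_i\Big|>t\Big(\sum_ib_i^2\Big)^{1/2}\Big\}\le3e^{-t/2}. \tag{14}$$
Indeed, at $x=(\sum_ib_i^2)^{-1/2}/2$ the moment generating function $\prod_i(1-x^2b_i^2)^{-1}$ is at most $4/3$.

**Cauchy's beta integral.** For $D>\vartheta>0$, equation 5.12.5 of the NIST Digital Library of Mathematical Functions and the reflection formula give
$$\int_0^{\pi/2}\cos^\vartheta t\,\cos(Dt)\,dt=\frac{\Gamma(\vartheta+1)}{2^{\vartheta+1}}\,\sin\frac{\pi(D-\vartheta)}2\;\frac{\Gamma((D-\vartheta)/2)}{\Gamma(1+(D+\vartheta)/2)}, \tag{15}$$
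where $\Gamma$ is the gamma function. The last ratio is asymptotic to $(D/2)^{-1-\vartheta}$ as $D\to\infty$.
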